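\documentclass[letterpaper,twocolumn,prl]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Topological Universality in the Design of Spiking Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many networks can generate the same periodic pattern of precisely timed
spikes. We ask which shapes the set of these networks can have, for identical
pulse-coupled oscillatory neurons with an analytic rise function that is
unbounded below and a common delay shorter than the intrinsic period. For
leaky integrate-and-fire neurons the set is convex. We prove that every other
such model is universal. For a suitable pattern the set has the homotopy type
of any given finite simplicial complex, and its inhibitory part is
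homeomorphic to that complex times a contractible space. For these models,
with rational delay, fitting a pattern is NP-hard even at a small fixed
tolerance. For leaky neurons, universality returns with stability: given a
suitable pattern and wiring diagram, the networks in which the pattern is an
attractor form a set of any finite homotopy type.
\end{abstract}

\maketitle

Neural circuits can repeat long sequences of spikes with high temporal
accuracy \cite{HKF02,I04}, and circuits with widely different synapses can
produce nearly the same activity \cite{PBM04}. Memmesheimer and Timme
\cite{MT06a,MT06b} posed the corresponding inverse problem for pulse-coupled
neurons. They described all networks that realize a periodic spike pattern by
equations and inequalities, parameterized the solutions when each neuron fires
once per period, and observed that the pattern may be stable in one solution
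and unstable in another. Their conditions are linear for leaky
integrate-and-fire neurons and can be made polynomial for Mirollo-Strogatz
neurons \cite{MS90}. Later methods for reconstructing networks from spike
times \cite{BKT11} and for learning prescribed spikes \cite{MROS14,AL24}
exploit linear subthreshold dynamics, which makes the solution set convex.
Classical hardness results for spiking neurons \cite{MS99,SS05} concern
adjustable delays and do not apply when only coupling strengths are unknown.

The global structure of the solution set has therefore remained unclear. Does
any other neuron model share the simplicity of the leaky one? Can two networks
with the same pattern always be deformed into each other without changing a
spike time? And what is left of the set if the pattern has to be an attractor?

This Letter answers these questions for identical oscillatory neurons whose
rise function is analytic and unbounded below, with a common delay below the
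intrinsic period. Any deviation from the leaky integrate-and-fire model,
however weak, allows the set of all realizing networks to have any finite
homotopy type. The same construction shows that approximate design is NP-hard.
For the leaky model itself, with a prescribed wiring diagram, the stable
realizations can have any finite homotopy type. All three results concern
specially constructed patterns, whose size grows with the object encoded.

The prototype of such results is Mn\"ev's universality theorem for point
configurations \cite{M88}. Algebraic universality is known for the training of
artificial networks with hidden units \cite{BHJMW23}. Here no unit is hidden,
and the nonlinearity need not be algebraic. We take from Miltzow and
Schmiermann \cite{MS21} the idea of extracting a product from second-order
terms. They prove hardness when exact addition is available, and remark that
their method does not appear to give universality. We obtain it from a product
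that is only approximate but has exactly the right zeros. Our stability
problem is related to static feedback design \cite{BT97}, where stabilizing
sets can have exponentially many components \cite{FL20}.

We use the model of Ref.~\cite{MT06a}. Each of $N$ neurons has a phase
$\phi_l$ that grows at unit speed. At $\phi_l=1$ the neuron fires and is reset
to $0$. A time $\tau\in(0,1)$ later its pulse reaches every neuron $m$,
including $m=l$, and causes the jump
\begin{equation}
\phi_m\mapsto H_{\eps_{ml}}(\phi_m),\quad
H_\eps(\phi)=U^{-1}(U(\phi)+\eps).
\end{equation}
If $U(\phi_m)+\eps_{ml}\ge U(1)$, neuron $m$ fires at once. Throughout, the
rise function $U$ is real analytic on an interval $(B,1]$ with
$-\infty\le B<0$, has $U'>0$, and tends to $-\infty$ at $B$. The function
\begin{equation}
\kappa=-U''/U'
\end{equation}
is a constant $\gamma$ precisely for leaky integrate-and-fire neurons, among
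which we count the case $\gamma=0$. We call all other models
\emph{nonlinear}. They include Mirollo-Strogatz neurons, as well as
oscillatory quadratic and exponential integrate-and-fire neurons with finite
reset and threshold.

A \emph{pattern} is a periodic list of spikes in which every neuron fires, no
two spikes are simultaneous, and no spike coincides with a pulse arrival. Let
$\D\subset\RR^{N\times N}$ be the set of all coupling matrices for which the
pattern is a trajectory. Let $\D^-$ be its inhibitory part, where all
$\eps_{ml}\le0$. Since all arrival times are prescribed, the couplings onto
different neurons are restricted independently \cite{MT06a}:
\begin{equation}
\D=\prod_l\D_l,\qquad \D^-=\prod_l\D_l^-.\label{eq:prod}
\end{equation}
For leaky neurons the potential $U(\phi_l)$ at a given time is affine in the
couplings, so $\D$ and $\D^-$ are convex. This remains true if a \emph{wiring
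diagram} requires certain couplings to vanish. Stability is always understood
up to a common shift of all spike times. Below, $K$ is any nonempty finite
simplicial complex, for example a set of points, a sphere or a projective
plane.

\begin{theorem}
For every nonlinear $U$, every $\tau\in(0,1)$ and every $K$ there is a pattern
such that $\D$ is homotopy equivalent to $K$ and $\D^-$ is homeomorphic to
$K\times\mathcal C$, with $\mathcal C$ contractible. If $U$ is strictly
concave, the pattern is stable throughout $\D^-$, and each slice
$\{k\}\times\mathcal C$ contains a network in which it is asymptotically
stable.
\end{theorem}

We say that a network \emph{$\delta$-fits} an inter-spike interval of neuron
$l$ if the arrivals in that interval can be moved by at most $\delta$ so that
$l$, started from reset and driven by these pulses, next fires within $\delta$
of the prescribed time.

\begin{theorem}
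For every nonlinear $U$ and rational $\tau\in(0,1)$ there is a $\delta>0$ such
that it is NP-hard to distinguish patterns with $\D^-\ne\emptyset$ from
patterns for which every network fails to $\delta$-fit at least a fraction
$\delta$ of the inter-spike intervals. The spike times may be restricted to a
fixed rational grid.
\end{theorem}

\begin{theorem}
For leaky integrate-and-fire neurons with $\gamma>0$, every $\tau\in(0,1)$ and
every $K$, there are a pattern and a wiring diagram such that the networks
with this wiring in which the pattern is an asymptotically stable trajectory
form a set homotopy equivalent to $K$.
\end{theorem}

We will need a known stability property of inhibitory networks with strictly
concave $U$ \cite{MT06a,JMT08}, and recall its proof. A small perturbation
preserves the order of events. If a neuron lags by $\alpha$ and receives a
pulse that lags by $\beta$, its new lag is
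\begin{equation}
H_\eps'\,\alpha+(1-H_\eps')\,\beta,\label{eq:lag}
\end{equation}
with the derivative taken at an intermediate phase. For $\eps<0$ we have
$0<H'_\eps=U'/(U'\circ H_\eps)<1$. The range of the lags of all neurons and
traveling pulses therefore never grows. Suppose also that one neuron reaches
all others along connections with $\eps<0$. After a bounded number of periods
its lag enters every lag with a weight bounded away from zero. The range then
shrinks geometrically, and the pattern is asymptotically stable.

\medskip
How can a single nonlinear neuron impose algebraic relations on its input
couplings? Fix $\nu>0$ with $8\nu<\min\{\tau,1-\tau,|B|\}$. As $\kappa$ is
analytic and not constant, there are times $1-\nu<t_1<t_2<t_3<1$ with
$\kappa_1\ne\kappa_2$, where $\kappa_j=\kappa(t_j)$. Let
$F(\eps_1,\eps_2,\eps_3)$ be the first firing time of a neuron that is reset
at time $0$ and receives pulses of strengths $\eps_j$ at the times $t_j$. By
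monotonicity of $H$, the function $F$ is nonincreasing in each argument on all
of $\RR^3$. In a cube around the origin it is analytic with negative partial
derivatives, and $F(0,0,0)=1$.

We measure couplings from a baseline $w$ close to zero: the coupling $w+x$ has
\emph{value} $x$. Put $L=F(w,w,w)$ and
\begin{equation}
R=\{(x,y,z):F(w+x,w+y,w+z)=L\}.
\end{equation}
A triple of values is \emph{small} if its couplings lie inside the cube.
Global monotonicity and local strict monotonicity of $F$ give the
\emph{comparison property}: a triple in $R$ that is componentwise $\ge$, or
componentwise $\le$, a small triple in $R$ is equal to it.

A \emph{system} is a finite set of real variables with constraints of three
kinds. A \emph{gate} requires $(x,y,z)\in R$ for three distinct variables, a
\emph{constant} requires $x=\eta$ or $x=-w$, and a \emph{test} requires
$x<\rho$. The numbers $w,\rho,\eta$ are fixed below.

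Gates alone produce the value zero. Take five variables and impose a gate on
each of their ten triples. Three of the values are all $\ge0$ or all $\le0$,
so they vanish by comparison with $(0,0,0)$. The other two then vanish for the
same reason. Using these zeros, the gate $(x,0,0)$ imposes $x=0$.

If two places of a gate hold values close to zero, the implicit function
theorem provides a small value for the third. By comparison it is the only
possible value, so gates evaluate functions. Let $g_{jk}(x)$ be the value in
place $k$ when place $j$ holds $x$ and the remaining place holds $0$. This
function is decreasing, with inverse $g_{kj}$. As in the classical theory of
webs \cite{BB38}, define a sum $s=x\oplus y$ and a difference $x=s\ominus y$
by
\begin{equation}
\bigl(x,\;g_{32}(g_{13}(y)),\;g_{13}(s)\bigr)\in R.
\end{equation}
Each is evaluated by four gates with new output variables. The identities
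$x\oplus0=0\oplus x=x$ hold exactly, and $s\ominus y=0$ if and only if $s=y$.
In particular we can impose equalities. Now set
\begin{equation}
x\otimes y=g_{21}(x\oplus y)\ominus\bigl(g_{21}(x)\oplus g_{21}(y)\bigr).
\end{equation}
These identities give $x\otimes0=0\otimes y=0$, again exactly.

To see that $\otimes$ has no other zeros nearby, first take $w=0$. Put
$a_j=1/U'(t_j)$ and $v_j=a_j\eps_j$. To second order, the $j$th pulse changes
the phase advance $\psi=\phi-t$ to $\psi+v_j+\kappa_j(v_j\psi+v_j^2/2)$. We
compose the three jumps and use $v_1+v_2+v_3=O(|v|^2)$ in the quadratic terms.
The condition $F=1$ then gives
\begin{equation}
v_1+\tfrac{\kappa_1-\kappa_2}{2}v_1^2+v_2+v_3
+\tfrac{\kappa_2-\kappa_3}{2}v_3^2=O(|v|^3).
\end{equation}
Let $E(x)=x+(\kappa_1-\kappa_2)a_1x^2/2$. Up to third-order terms it follows
that $E(x\oplus y)=E(x)+E(y)$ and $E(g_{21}(x))=-a_2x/a_1$. To the same
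accuracy,
\begin{equation}
x\otimes y=-\frac{a_2}{a_1}\bigl[(x\oplus y)-x-y\bigr]=\mu xy,
\end{equation}
where $\mu=(\kappa_1-\kappa_2)a_2\ne0$. This is the only step that uses the
nonlinearity of the neuron.

All these functions are analytic in $(w,x,y)$. Hence there are $r>0$ and
$C\ge1$ with the following properties for $|w|,|x|,|y|\le r$. Single gates and
the three operations are defined. All triples in their evaluation are small,
with entries at most $C(|x|+|y|)$ in modulus. The partial derivatives of
$\oplus$ lie in $(0,C)$, and $\partial_x\partial_y(x\otimes y)/\mu$ lies in
$[1/2,2]$. Integrating the last bound from the axes, we find that
$|x\otimes y|\le2|\mu xy|$, that $x\otimes y$ is strictly monotonic in $y$ if
$x\ne0$, and that
\begin{equation}
x\otimes y=0\iff xy=0.\label{eq:zero}
\end{equation}

Choose $h\in(0,\nu)$ and $w<0$ so close to zero that $L<1+\nu$ and
\begin{equation}
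\rho=U(t_1-2\nu)-U(t_1-2\nu-h)-w\label{eq:rho}
\end{equation}
satisfies $C\rho<r$. Note that $\rho>|w|$. Finally choose $\eta>0$ with
$2C\eta<|w|$ and $4|\mu|\eta<1$. These choices depend only on $U$ and $\tau$.

An \emph{input} is a variable $u$ with a gate $(u,u',0)$ and the tests
$u<\rho$, $u'<\rho$. Comparison with $(g_{21}(\rho),\rho,0)$ shows that $u$
ranges exactly over the interval $J=(g_{21}(\rho),\rho)\subset(-r,r)$. Inputs
thus exclude unintended solutions with large couplings.

\medskip
Which system has the shape of $K$? After a barycentric subdivision, a set of
vertices spans a simplex whenever its members are pairwise adjacent. With $n$
vertices, $K$ then has the standard description
\begin{equation}
x\in\RR^n,\quad x\ge0,\quad \sum_jx_j=1,\quad x_jx_k=0\label{eq:K}
\end{equation}
for all nonadjacent $j\ne k$. Take inputs $u_1,\dots,u_n$ and impose
$u_j\otimes u_k=0$ for these pairs. Starting from $\eta$ and applying
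$x\mapsto\eta\otimes x$ repeatedly, we obtain a variable $\sigma$ with
$0<|\sigma|\le\eta$ and $2nC|\mu|r|\sigma|\le\eta$. Impose
\begin{equation}
(\sigma\otimes u_1)\oplus\dots\oplus(\sigma\otimes u_n)=\sigma\otimes\eta,
\label{eq:sum}
\end{equation}
summing from the left. For all $u\in J^n$ the partial sums are at most $\eta$
in modulus, so the expression is defined. Let $\Phi(u)$ be the left side of
(\ref{eq:sum}) divided by the right side. It increases strictly in every
$u_j$, vanishes at $0$, and equals $1$ if one $u_j$ is $\eta$ and the others
vanish.

Lastly, use the constant $-w$ to evaluate $g_{32}(-w)<0$, and add gates
$(u_j,g_{32}(-w),u_j^*)$ with new variables $u_j^*$. They do not restrict $u$.
However, the coupling $w+u_j^*$ is nonpositive if and only if $u_j\ge0$.

All variables are continuous functions of $u$. By (\ref{eq:zero}), the
solution set $S$ may be identified with the set of $u\in J^n$ whose support
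spans a simplex of $K$ and for which $\Phi(u)=1$. Let $S^-$ consist of the
solutions whose couplings are all nonpositive. These have $u\ge0$. Conversely,
a solution with $u\ge0$ lies in $[0,\eta]^n$. Apart from $-w$, $g_{32}(-w)$
and the $u_j^*$, its values are then at most $2C\eta<|w|$ in modulus, so it
belongs to $S^-$.

Every ray in the nonnegative orthant meets $\Phi=1$ exactly once. Radial
projection is thus a continuous bijection from the compact set $S^-$ onto
(\ref{eq:K}), hence a homeomorphism. For $u\in S$, write $u=u_+-u_-$ with the
positive and negative parts. For each $t\in[0,1]$ there is a unique
$\lambda\in(0,1]$ with $\Phi(\lambda u_+-(1-t)u_-)=1$, and it depends
continuously on $(u,t)$. This is a deformation retraction of $S$ onto $S^-$.
Writing $\cong$ for homeomorphism and $\simeq$ for homotopy equivalence, we
have
\begin{equation}
S\simeq S^-\cong K.\label{eq:S}
\end{equation}

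\medskip
How is such a system turned into the spike pattern of a closed network? We use
one \emph{reader}, neuron $1$, and one \emph{carrier} for each variable. The
variable is the value of the coupling from its carrier to the reader. Let
$\Delta=1+3\nu$. The period consists of $M$ frames of duration $2\Delta$, one
for each constraint and at least one empty frame. In addition, $2M$
\emph{clock} neurons fire once per period, such that one clock pulse arrives
at each multiple of $\Delta$. With time measured from the start of a frame,
the remaining events are as follows.

(i) In an empty frame the reader fires at $\nu$ and $\nu+1$.

(ii) For a gate it fires at $\nu$ and $\nu+L$. The pulses of the three
carriers arrive at $\nu+t_1,\nu+t_2,\nu+t_3$.

(iii) For a constant $x=x_0$ it fires at $\nu$ and $\nu+F(w+x_0,0,0)$. The
carrier's pulse arrives at $\nu+t_1$.

(iv) For a test it fires only at $3\nu+h$. The carrier's pulse arrives at
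$\nu+t_1$.

The numbers $\nu,t_j,h,L$ and $F(w+\eta,0,0)$ were chosen successively from
open sets. We may take them rational and avoid the finitely many possible
coincidences of events.

Each interval of the reader contains one pulse of its own, and the empty frame
forces $\eps_{11}=0$. In cases (ii) and (iii), no clock pulse arrives between
the two spikes, so their distance is correct exactly if the constraint holds.
In case (iv), the reader stays below threshold until $\Delta$ exactly if
$H_{w+x}(t_1-2\nu-h)<t_1-2\nu$. By (\ref{eq:rho}) this is the test $x<\rho$.

Each clock coupling acts once per period and can therefore set the phase to
any desired value. The reader's phase $p$ after the pulse at $\Delta$ is free
in $(B,1-\Delta)$. The pulse at $2\Delta$ must set it to $1-o$, where
$o\in\{\nu,3\nu+h\}$ is the time of its first spike in the next frame. Just
before $\Delta$ the phase is positive. In case (iv) this holds because the
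tested couplings of an input are as close to zero as we like if $h$ and $|w|$
are small. Both clock couplings are thus nonpositive exactly for
$p\in[1-\Delta-o,1-\Delta)$, an interval that lies above $B$. Hence
\begin{equation}
\D_1\cong S\times\RR^M,\qquad \D_1^-\cong S^-\times[0,1)^M.\label{eq:D1}
\end{equation}

It remains to show that the other factors in (\ref{eq:prod}) are nonempty and
contractible. Fix $l\ne1$, and call the time between consecutive clock
arrivals a \emph{stretch}. By the choice of $\nu$, a stretch contains at most
one pulse of the reader. Carrier pulses arrive in $(1,1+\nu)$, later than all
spikes of carriers and clocks in their stretch. After a spike of $l$, less
than one time unit of the stretch remains.

As coordinates on $\D_l$ we use the vector $y$ of couplings from the reader
and the carriers, together with the phase $p$ at the start of each stretch.
For $y=0$, take $p=p_*:=-4\nu$ in each stretch where $l$ is silent. Where it
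fires, take the start phase that gives the prescribed spike. This lies in
$(1-\Delta,\tau)$, whereas a silent stretch ends at the phase $1-\nu>\tau$.
Since $l$ never fires in consecutive stretches, we obtain a point of $\D_l^-$
at which all clock couplings are strictly negative.

For general $y$, a silent stretch imposes an open condition on $(p,y)$ that is
preserved when coordinates are lowered. In a stretch where $l$ fires, only the
reader's pulse can precede the spike. Thus $p$ is a continuous function of the
coupling $y_1$ from the reader, defined on an open interval containing $0$.
The rest of that stretch imposes an open condition on $y$ that is again
preserved by lowering coordinates.

The set $Y$ of possible $y$ is therefore contracted by moving linearly from
$y$ to $\min(y,0)$ and then to $0$. The fibers of $\D_l\to Y$ are products of
intervals and points. Keeping the phases $p$ of the silent stretches constant
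gives local sections, and a partition of unity combines them into a global
one. Moving linearly along the fibers to this section shows that
$\D_l\simeq Y$ is contractible.

For $\D_l^-$, replace $y\le0$ by $ty$ and let $t$ decrease from $1$ to $0$. In
each stretch, follow the new dynamics backward from the old final phase, or
from the spike if $l$ fires. Let $\hat p_t$ be the resulting start phase, with
$\hat p_t=B$ if the backward orbit leaves the domain. As the inhibition is
weaker, this orbit lies below the old one. Start the stretch at
\begin{equation}
p_t=\max\{\hat p_t,\min(p,p_*)\}.
\end{equation}
This is continuous, and $p_1=p$. If $l$ fires in the stretch, then
$\hat p_t>1-\Delta$, so $p_t=\hat p_t$ and the spike is on time. No early spike
occurs in a silent stretch, because either $p_t=\hat p_t$ or
$p_t\le p_*<1-\Delta$. Start phases are no higher and final phases no lower
than before, so the clock couplings stay nonpositive. The deformation ends in
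the subset $y=0$, which is convex in the coordinates $p$. Hence $\D_l^-$ is
contractible.

Together with (\ref{eq:prod}), (\ref{eq:S}) and (\ref{eq:D1}), this proves the
topological part of Theorem~1. Over each point of $S^-$ all clock couplings
can be taken strictly negative, so the statements on stability follow from
(\ref{eq:lag}).~$\square$

\medskip
Does design become easy if small errors are tolerated? H{\aa}stad \cite{H01}
proved that, for formulas with three literals per clause, it is NP-hard to
distinguish satisfiable formulas from those in which every assignment violates
at least one tenth of the clauses. Represent each Boolean variable by two
inputs with
\begin{equation}
x\otimes\bar x=0,\qquad x\oplus\bar x=\eta.\label{eq:bool}
\end{equation}
By (\ref{eq:zero}), $(x,\bar x)$ is $(0,\eta)$ or $(\eta,0)$. A literal counts
as true if its value is $0$. A clause with literals $x,y,z$ then becomes
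$(x\otimes y)\otimes z=0$.

Give each clause a block of frames with its own empty frame, zeros and
constant $\eta$. The block contains the input constraints and (\ref{eq:bool})
for its three Boolean variables, and the clause equation. Only the carriers of
literals are shared between blocks. The pattern has a bounded number of spikes
per clause, all on a fixed rational grid. A satisfying assignment gives a
solution with all values below $|w|$, so $\D^-\ne\emptyset$.

Conversely, any network defines an assignment, in which a variable is true if
$x<\bar x$. We claim that for some $\delta>0$ this assignment satisfies every
clause for which all reader intervals starting in its block are
$\delta$-fitted. There are finitely many blocks up to renaming. If the claim
failed, one block would be fitted with $\delta\to0$ by a sequence of couplings
that violate its clause. Pass to a subsequence that converges in
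$[-\infty,\infty]$ in each coordinate.

The firing time is monotonic in all couplings. For couplings near zero it is
strictly monotonic, and jointly continuous in the couplings and arrival times.
The empty frame therefore forces $\eps_{11}\to0$, constants converge to their
prescribed values, and tests hold in the limit with $\le$. The limit triple of
each gate retains the comparison property. Indeed, suppose it were below a
small triple of $R$ and different from it. It would then lie strictly below,
in every coordinate, a small triple with $F>L$, and the reader would
eventually be late by a fixed amount. The opposite case is analogous.

The deductions that fix the zeros, confine inputs to the closure of $J$ and
evaluate gates use only these facts. The limit thus satisfies (\ref{eq:bool})
and the clause equation. Since $x\ne\bar x$ in the limit, the clause is
satisfied far along the sequence, a contradiction.

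If every assignment violates a tenth of the clauses, every network
consequently fails on a fixed fraction of all intervals. Decreasing $\delta$
to this fraction, if necessary, proves Theorem~2.~$\square$

Imposing only (\ref{eq:bool}) for $n$ variables gives a pattern with $O(n)$
neurons and spikes for which $\D$ has exactly $2^n$ connected components, each
containing inhibitory networks.

\medskip
What happens to the convex solution set of leaky neurons when stability is
required? We first show that any affine family $\mathcal A$ of real monic
polynomials of degree $d$ can govern the stability of a pattern. Rescale the
couplings so that $U(\phi)=1-e^{-\gamma\phi}$. Consecutive spike times $t,t'$
of a neuron $l$ then satisfy
\begin{equation}
e^{\gamma t'}=e^{\gamma(t+1)}
-e^{\gamma(1+\tau)}\sum_{(j,\theta)}\eps_{lj}e^{\gamma\theta}.\label{eq:lin}
\end{equation}
The sum runs over the pulses received in between, with sender $j$ and sending
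time $\theta$.

Choose a new spacing $\Delta>1$ with $\tau/\Delta$ irrational. We let $d$
\emph{core} neurons and two \emph{pacemakers} $P,Q$ fire in volleys. The
pacemakers fire at $n\Delta+o_P$ and $n\Delta+o_Q$, and core neuron $l$ fires
at a time $t_l(n)$ close to $n\Delta+o_l$. The offsets are generic, with
$o_P<o_l<o_Q$ and $o_Q-o_P<\min(\tau,1-\tau)$. The period is a multiple of
$\Delta$.

Clock neurons fire once per period, at an equal spacing that divides $\Delta$
and is less than $1-\tau$. Their generic offset is chosen so that in each
volley one of them, the clock of that volley, fires between $P$ and $Q$. Each
clock neuron receives input only from its successor in time. Each pacemaker
receives input only from the clocks of the volleys. In both cases an
inter-spike interval is longer than $1$ and contains exactly one pulse, which
arrives in its first time unit and has a coupling of its own. These couplings
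are thus uniquely determined and negative. By (\ref{eq:lag}), clocks and
pacemakers form an exponentially stable autonomous subnetwork.

Each core neuron receives input from the whole core, from $P$ and $Q$, and
from the clocks of selected volleys. In the variables
$\xi_l(n)=\exp[\gamma(t_l(n)-n\Delta-o_l)]-1$, Eq.~(\ref{eq:lin}) reads
\begin{align}
\xi(n+1)&=A\,\xi(n)+\beta+\zeta(n),\label{eq:core}\\
A_{lj}&=e^{\gamma(1-\Delta)}
\bigl[\delta_{lj}-e^{\gamma(\tau+o_j-o_l)}\eps_{lj}\bigr].\nonumber
\end{align}
Here $\beta_l$ is affine in the couplings onto $l$ from the core and the
pacemakers, with a nonzero coefficient of $\eps_{lQ}$. The term $\zeta_l(n)$
is a free parameter if the clock of volley $n$ is connected to $l$, and zero
otherwise.

We now prescribe the sequence $\xi(n)$ and the clock connections. One step
$0\to0$ without such connections forces $\beta=0$, which determines the
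$\eps_{lQ}$. A linear condition $\sum_jA_{lj}v_j=c$ on one row is imposed by
the three steps
\begin{equation}
0\to\lambda v\to\lambda c\,e_l\to0,
\end{equation}
with small $\lambda>0$ and the unit vector $e_l$. All clock connections are
present in these steps, except the one to neuron $l$ in the middle step. That
row of (\ref{eq:core}) is the desired condition, and every other row merely
determines its $\zeta$. Finitely many such conditions say that $A$ is the
companion matrix of a polynomial in $\mathcal A$, since all rows but one are
fixed and that row ranges over an affine subspace.

Early firing still has to be excluded. In each interval of a core neuron the
pulse of $P$ arrives first, within one time unit, and that of $Q$ arrives
last. The neuron stays below threshold in between exactly if $\eps_{lP}$ is
less than a minimum of finitely many affine functions of $A$. The realizing
networks with this wiring thus form a set homeomorphic to
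$\mathcal A\times\RR^d$.

Equation~(\ref{eq:lin}) holds exactly for perturbed spikes while the order of
events is unchanged. Perturbations confined to the core are therefore
multiplied by $A$ in each volley. Perturbations of the other neurons add a
forcing that, after a common time shift, decays exponentially. Hence the
pattern is asymptotically stable if and only if all roots of the polynomial
lie in the open unit disk. It remains to find a family $\mathcal A$ in which
these polynomials form a set homotopy equivalent to $K$.

Let $f(x)$ be the maximum of the functions $-x_j$, $\pm(\sum_jx_j-1)$ and
$x_jx_k$, the last for nonadjacent pairs. It is nonnegative, proper, locally
Lipschitz and semialgebraic, and its zero set is (\ref{eq:K}). We use two
facts about such functions. For all small $c>0$, the set $Z=\{f\le c\}$ is
homotopy equivalent to the zero set \cite{D83}. Moreover, $f$ has only
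finitely many critical values in the sense of Clarke \cite{BDLS07}. For our
$f$, a point is critical if zero lies in the convex hull of the gradients of
the functions that attain the maximum there.

Fix a small noncritical $c$. At every point with $f=c$, some direction
decreases all active functions strictly. A partition of unity gives a smooth,
compactly supported vector field $W$ with this property. The set $Z$ is
defined by inequalities $a_k(x)b_k(x)\le c_k$, $k=1,\dots,m$, with real affine
functions $a_k,b_k$ and constants $c_k$. We include among them
$x_j\cdot2x_j\le8$ for each $j$, which holds strictly on $Z$ if $c$ is small.

Each of these inequalities can be expressed by the roots of a quadratic:
\begin{align}
q(s)&=s^2+[1+\ii(a-b)]s+c+\ii a\nonumber\\
&=(s+\ii a)(s+1-\ii b)+c-ab.\label{eq:q}
\end{align}
The first line is affine in $a$ and $b$. A root $s=\ii y$ with real $y$
requires $y=-a$ and $ab=c$. Near $ab=c$ this root has real part
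$(ab-c)/[1+(a+b)^2]$ to first order. The largest real part $\alpha$ of a root
therefore has the sign of $ab-c$, and where it vanishes its gradient is a
positive multiple of that of $ab-c$. The real parts of the two roots add up to
$-1$, so the leading root is simple if $\alpha>-1/2$. Let $q_k$ and
$\alpha_k(x)$ belong to the $k$th inequality.

Multiplying the $q_k$ would destroy the affine dependence on $x$. Instead we
add them at widely separated frequencies. Put $G_k(s)=q_k(s)/(s+1)^2-1$, let
$\bar G_k$ have the conjugate coefficients, and define for large $\omega$
\begin{align}
G(s)&=\sum_{k=1}^m\bigl[G_k(s-\ii k\omega)+\bar G_k(s+\ii k\omega)\bigr],
\nonumber\\
\Psi_x(s)&=1+G(s)-G(1).
\end{align}
The real rational function $\Psi_x$ is affine in $x$, has its poles at fixed
points with $\mathrm{Re}\,s=-1$, and satisfies $\Psi_x(1)=1$. Substituting
$s=(z-1)/(z+1)$ turns it into $\chi_x(z)/\pi(z)$. Here $\pi$ is a fixed real
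monic polynomial with roots in the open unit disk, and $\chi_x$ is real, monic
of the same degree, and affine in $x$. Let $\mathcal A=\{\chi_x\}$, and let
$Z'$ be the set of $x$ for which all roots of $\chi_x$ lie in the open disk.
Equivalently, $\Psi_x$ has no zero in $\mathrm{Re}\,s\ge0$ or at infinity.

For $\mathrm{Re}\,s\ge-1/2$ we have $G_k(s)=O((1+|x|)/(1+|s|))$. Divide this
half plane according to the nearest of the points $\ii k\omega$, $|k|\le m$.
In the part belonging to $k\ge1$,
\begin{equation}
\Psi_x(s+\ii k\omega)=\frac{q_k(s)}{(s+1)^2}
+O\Bigl(\frac{1+|x|}{\omega}\Bigr),\label{eq:approx}
\end{equation}
with an error that is affine in $x$ and holomorphic in $s$. The parts with
$k<0$ are conjugate to these, and in the part $k=0$ the leading term is $1$.

First, $Z'$ is bounded uniformly for large $\omega$. If $x_j$ is a coordinate
of largest modulus, divide (\ref{eq:approx}) for the inequality
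$x_j\cdot2x_j\le8$ by $x_j$. As $|x|$ and $\omega$ grow, the result tends to
$\ii(1-s)/(s+1)^2$ near $s=1$. By Rouch\'e's theorem it has a zero there.

We may thus restrict $x$ to a fixed ball, where the error in (\ref{eq:approx})
is uniformly small. For large $\omega$, part $k$ contains a zero with
$\mathrm{Re}\,s\ge0$ if $\alpha_k(x)\ge1/8$, and none if $\alpha_k(x)\le-1/8$.
In between, the only candidate is the continuation of the simple leading root.
By the implicit function theorem its real part $\alpha'_k$ tends to $\alpha_k$
in $C^1$. There is no zero in the part $k=0$ or at infinity.

For large $\omega$, the set $Z'$ therefore lies in any given neighborhood of
$Z$ and contains any given compact subset of $\{f<c\}$. At its boundary, $W$
strictly decreases each $\alpha_k'$ that vanishes. Both $Z$ and $Z'$ are thus
forward invariant under the flow of $W$. The time-one map carries a
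neighborhood of $Z$ into a compact subset of $\{f<c\}$, so it maps $Z$ into
$Z'$ and $Z'$ into $Z$. The flow itself is a homotopy from the identity to
either composition. Hence $Z'\simeq Z\simeq K$.

Since $Z'$ is bounded and nonempty, the affine map $x\mapsto\chi_x$ is
injective. The asymptotically stable realizations therefore form a set
homeomorphic to $Z'\times\RR^d$, which proves Theorem~3.~$\square$

\medskip
In summary, within the class of models considered, the leaky
integrate-and-fire neuron is the only one for which the networks realizing a
pattern always form a convex set, or even a connected one. For every other
model, that set can have any finite homotopy type. For leaky neurons with
$\gamma>0$ and prescribed wiring, the same freedom appears among the networks
in which the pattern is an attractor.

These results limit what a general method of network design can achieve.
Although the conditions for Mirollo-Strogatz neurons can be made polynomial,
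no efficient algorithm solves them for all patterns to a sufficiently small
fixed tolerance, unless $\mathrm{P}=\mathrm{NP}$. With nonlinear concave
neurons, two inhibitory networks can share an attracting pattern although
every continuous change of synapses from one to the other destroys that
pattern on the way.

Our patterns are constructed for the purpose, and the tolerance $\delta$
depends on the neuron model and may be small. It remains open (i) whether
random or recorded patterns also have fragmented solution sets, (ii) whether
Theorem~3 holds when all connections are allowed, and (iii) which excitable or
adaptive neurons escape universality. The first question would show whether
the obstructions found here matter for learning in biological circuits.

\end{document}
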